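# DEEP POINTS ALMOST AS STABLE AS THE CENTRE OF MASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The univariate median is deep, and it never moves faster than the data. In higher dimensions, the projection median moves at bounded speed but can have Tukey depth 1, whereas centre points are deep but unstable. We determine the trade-off between these properties for $n$ points in $\mathbb R^d$, $d\ge2$, up to a factor $2^{O(d)}$ in the depth. For every $\epsilon\in(0,1]$, we construct an estimator that moves at most $1+\epsilon$ times as fast as the fastest data point and always has depth at least $\epsilon n/C^d$, where $C$ is an absolute constant. No estimator with this speed can guarantee depth greater than $1+32\epsilon n/2^d$. The construction rests on two further results: a point of relative depth $2^{-O(d)}$ that is Lipschitz in the transportation distance, and Lipschitz approximations of the Tukey regions of sufficiently small relative depth. We also show that the largest depth compatible with bounded speed is exactly $\lceil n/2^d\rceil$, and that it is attained at a speed depending only on $d$.

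## 1 Introduction

Two properties account for much of the usefulness of the median of $n$ real numbers. At least half of the data lie on either side of it, and if no number moves by more than $\delta$, then neither does the median. This paper asks to what extent both properties can be retained in $\mathbb R^d$.

An *estimator* $\mathcal M$ assigns a point of $\mathbb R^d$ to each multiset $P$ of $n$ points in $\mathbb R^d$. Let $\rho(P,Q)$ be the least $\delta$ for which $P$ and $Q$ can be matched in pairs at Euclidean distance at most $\delta$. The *instability* of $\mathcal M$ is the least $\kappa$ such that
$$\|\mathcal M(P)-\mathcal M(Q)\|\le\kappa\,\rho(P,Q)\qquad\text{for all }P,Q.$$
This is the top speed of the estimator when the data move at speed at most 1, the quantity studied in mobile facility location [4, 8]. The *(Tukey) depth* of a point $x$ is the least number of points of $P$ in a closed half-space containing $x$. The *depth of an estimator* is the minimum, over all $P$, of the depth of $\mathcal M(P)$. An estimator has depth greater than $t$ exactly when it always lies in the convex hull of every $n-t$ of the points. In that case $t$ corrupted observations cannot pull it out of the convex hull of the others.

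The centre of mass has instability 1. Durocher and Kirkpatrick [8] introduced the projection median as a robust alternative. Basu et al. [3] showed that it has breakdown point $1/2$ and instability at most $(d/\pi)B(d/2,1/2)=\Theta(\sqrt d)$, where $B$ is the beta function. Durocher, Leblanc, and Skala [9] proved that it is a weighted mean, in which the weight of a point is the probability that its projection in a random direction is the median.

Their formula shows that the projection median can be shallow. Place $k$ points at $(0,1)$, $k$ points at $(0,-1)$, and one point at $(1,0)$. The last point receives weight $1/2$, so the projection median is $(1/2,0)$, which has depth 1. The centre of mass also has depth 1 here.

Points of depth $\lceil n/(d+1)\rceil$ always exist [15], and depth underlies several multivariate medians and trimmed means [7, 13]. However, depth regions are unstable. Among four nearly collinear points in convex position, the only point of depth 2 is the crossing of the diagonals, and an arbitrarily small perturbation can move it a constant distance. Continuity theorems for depth regions require regularity of the distribution [10], and kinetic data structures for centre points [1] are designed to limit updates rather than speed. For $d\ge2$, we know of no earlier estimator having both depth $\Omega(n)$ and instability bounded independently of $n$.

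Our contributions are as follows. Throughout, $C$ denotes a positive absolute constant whose value may change between occurrences. None of the results assumes general position.

**The Trade-off Between Depth and Stability.** Our main result, in Section 4, is that a deep point can be almost as stable as the centre of mass. For $d\ge2$, $n\ge1$, and $0<\epsilon\le1$, the largest depth $k$ of an estimator with instability at most $1+\epsilon$ satisfies
$$\frac{\epsilon n}{C^d}\ \le\ k\ \le\ 1+\frac{32\,\epsilon n}{2^d}\tag{1}$$
(Theorems 8 and 10). Thus the linear dependence on $\epsilon$ and the exponential dependence on $d$ are both necessary. If any finite instability is allowed, then the largest depth is exactly $\lceil n/2^d\rceil$ (Theorem 12). This last theorem uses the Lipschitz selection theorem of Fefferman and Shvartsman [11]. The proof of (1) does not.

**A Deep Point Defined by Iterated Weighted Means.** In Section 2, we construct a point of relative depth $2^{-O(d)}$ for every finitely supported distribution. It is $2^{O(d)}$-Lipschitz even with respect to the *average* displacement of the data (Theorem 1).

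**Stable Depth Regions.** In Section 3, for every $\alpha$ below a threshold $2^{-O(d)}$, we construct a convex set lying between the Tukey regions of depths $2^{O(d)}\alpha n$ and $\alpha n$. Its instability in the Hausdorff distance is $2^{O(d)}$, independently of $n$ and $\alpha$ (Theorem 6).

## 2 A Deep Point Defined by Iterated Weighted Means

A *distribution* is a finitely supported probability measure. The transportation distance $W(\mu,\mu')$ is the minimum of $\mathbf E\|X-X'\|$ over all couplings of $\mu$ and $\mu'$. By Kantorovich duality, it is also the maximum of $\int\varphi\,\mathrm d\mu-\int\varphi\,\mathrm d\mu'$ over 1-Lipschitz functions $\varphi$.

A point has *relative depth* at least $\alpha$ if every closed half-space containing it has measure at least $\alpha$. For $\alpha>0$, these points form a compact convex subset $D_\alpha(\mu)$ of the convex hull of the support. We identify a multiset with its uniform distribution, so that $W(P,Q)\le\rho(P,Q)$. We write $a_+=\max(a,0)$.

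**Theorem 1.** *There is an absolute constant $C_0\ge2$ such that, for every $d\ge0$, some map $S$ from distributions on $\mathbb R^d$ to $\mathbb R^d$ is equivariant under similarity transformations and satisfies*
$$S(\mu)\in D_{C_0^{-d}}(\mu)\qquad\text{and}\qquad\|S(\mu)-S(\mu')\|\le C_0^d\,W(\mu,\mu').$$

We repeatedly replace a distribution by the law of a weighted mean of several independent samples, choosing the weights so that the new law lies in a flat of lower dimension. Replacing tuples by points of their convex hulls is the idea behind iterated Radon points [5]. Finding deep points one dimension at a time also has precedents [14, 17]. Our task is to make each replacement Lipschitz, at an amortized cost of a constant factor per dimension.

### 2.1 Weighted Laws

Let $\omega\in[0,1]$ be a random weight on a finite probability space, with $\mathbf E\omega\ge1/2$. Let $Z$ be a random point, defined wherever $\omega>0$. The *$\omega$-weighted law* of $Z$ is given by $\nu(H)=\mathbf E[\omega\mathbf 1_{Z\in H}]/\mathbf E\omega$.

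Suppose $Z$ lies in the convex hull of $N$ random points, each with law $\mu$. A half-space containing $Z$ contains one of these points, so
$$\nu(H)\le2N\mu(H)\qquad\text{for every half-space }H.\tag{2}$$

**Lemma 2.** *Let $\nu$ and $\nu'$ be the weighted laws given by pairs $(\omega,Z)$ and $(\omega',Z')$ on a common probability space. If the union of their supports has diameter at most $\Delta$, then*
$$W(\nu,\nu')\le2\,\mathbf E\big[\min(\omega,\omega')\|Z-Z'\|\big]+2\Delta\,\mathbf E|\omega-\omega'|.$$

*Proof.* Let $\varphi$ be 1-Lipschitz, and subtract a constant so that $\int\varphi\,\mathrm d\nu'=0$. Then $|\varphi|\le\Delta$ on both supports, and
$$\mathbf E[\omega\varphi(Z)]=\mathbf E[\omega\varphi(Z)-\omega'\varphi(Z')]\le\mathbf E\big[\min(\omega,\omega')\|Z-Z'\|\big]+\Delta\,\mathbf E|\omega-\omega'|.$$
Divide by $\mathbf E\omega\ge1/2$. ∎

### 2.2 Reducing to Bounded Distributions

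Let $c_0=800^{-2}$. Let $\mathcal N$ be the class of distributions on $\mathbb R^d$ that have mean 0, support in the unit ball, and $\mathbf E\|X\|^2\ge c_0$.

**Lemma 3.** *Suppose $\widehat S:\mathcal N\to\mathbb R^d$ is $L$-Lipschitz with respect to $W$, is equivariant under orthogonal transformations, and always has relative depth at least $\alpha\in(0,1]$. Then there is a similarity-equivariant map $S$ on all distributions that is $C(1+L)$-Lipschitz and always has relative depth at least $\alpha/4$.*

*Proof.* Let $X$ have law $\mu$, and let $Q_x$ be the quantile function of $\|X-x\|$. Define
$$f(x)=\int_0^{3/4}Q_x(\theta)\,\mathrm d\theta\qquad\text{and}\qquad r=\min_xf(x),$$
and let $o$ be a minimizer. The function $f$ is 1-Lipschitz in each of $x$ and $\mu$, so $r$ is 1-Lipschitz in $\mu$. Since $Q_x(5/8)\le8f(x)$ and $Q_x(3/4)\ge r$, every $x$ satisfies
$$\mathbf{Pr}\big(\|X-x\|\le8f(x)\big)\ge\tfrac58\qquad\text{and}\qquad\mathbf{Pr}\big(\|X-x\|\ge r\big)\ge\tfrac14.\tag{3}$$
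Two balls of measure at least $5/8$ intersect. Hence
$$\|x-y\|\le8f(x)+8f(y)\qquad\text{for all }x,y.\tag{4}$$

If $r=0$, then $o$ is an atom of mass at least $3/4$, and we put $S(\mu)=o$.

Otherwise, let $X_0,X_1$ be independent samples from $\mu$, and let $\xi\in\{0,1\}$ be an independent fair bit. Let $\pi_r$ be the nearest-point map onto the ball of radius $r$ about the origin. Put
$$Z=X_0+\xi\,\pi_r(X_1-X_0),\qquad\omega=\min\{1,(10-f(X_0)/r)_+\}.$$
If $\|X_0-o\|\le8r$, then $f(X_0)\le9r$ and $\omega=1$. Thus $\mathbf E\omega\ge5/8$ by (3). Let $\nu$ be the $\omega$-weighted law of $Z$, and let $b$ be its mean.

By (4), the support of $\nu$ lies within distance $89r$ of $o$. Averaging first over $\xi$, and then over $X_1$ using (3), gives $\mathbf E[\|Z-b\|^2\mid X_0]\ge r^2/16$. Therefore the image $\widehat\nu$ of $\nu$ under $z\mapsto(z-b)/(200r)$ belongs to $\mathcal N$. Define
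$$S(\mu)=b+200r\,\widehat S(\widehat\nu).$$
This definition is equivariant. As $Z$ lies on the segment $X_0X_1$, the bound on depth follows from (2). In all cases $\|S(\mu)-o\|\le89r$.

Now compare $\mu$ with $\mu'$, using primes for the objects associated with $\mu'$. Put $w=W(\mu,\mu')$ and assume $r\ge r'$. Since $f(o')\le r'+w$, inequality (4) gives $\|o-o'\|\le16r+8w$. If $w\ge r/2$, it follows that $\|S(\mu)-S(\mu')\|\le Cw$.

Suppose $w<r/2$, so that $r'>r/2$. Use the same $\xi$, and let $(X_0,X_0')$ and $(X_1,X_1')$ be independent optimal couplings. The map $\pi_r(v)$ is 1-Lipschitz in each of $v$ and $r$. Consequently,
$$\mathbf E\|Z-Z'\|\le Cw\qquad\text{and}\qquad\mathbf E|\omega-\omega'|\le Cw/r.$$
The supports of $\nu$ and $\nu'$ together have diameter at most $Cr$, so Lemma 2 gives $W(\nu,\nu')\le Cw$. Hence $\|b-b'\|\le Cw$ and $W(\widehat\nu,\widehat\nu')\le Cw/r$. Since $\|\widehat S\|\le1$ and $|r-r'|\le w$, we obtain $\|S(\mu)-S(\mu')\|\le C(1+L)w$. ∎

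### 2.3 Reducing the Dimension

A distribution in $\mathcal N$ need not have constant variance in any one direction. We therefore remove an entire leading eigenspace of its covariance matrix. Removing $m$ dimensions costs a factor polynomial in $m$ and independent of $d$.

*Proof of Theorem 1.* We use induction on $d$, the case $d=0$ being trivial. By equivariance, the maps already constructed are defined on every Euclidean space of dimension less than $d$. We construct $\widehat S$ on $\mathcal N$ and apply Lemma 3.

*Choosing the eigenspace.* Let $\nu\in\mathcal N$ have covariance matrix $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Put
$$\lambda_{d+1}=0,\qquad\gamma_m=\lambda_m-\lambda_{m+1},\qquad\delta_m=c_0/(4m^3).$$
Since $\sum_mm\gamma_m=\operatorname{tr}\Sigma\ge c_0$ and $\sum_mm\delta_m<c_0/2$, the numbers $m(\gamma_m-\delta_m)_+$ have sum at least $c_0/2$. Normalize them to weights $\chi_1,\dots,\chi_d$ with sum 1. Call $m$ *active* if $\chi_m>0$.

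*The weighted mean.* Fix an active $m$ and write $\delta=\delta_m$. Let $\Pi$ be the orthogonal projection onto the span of the first $m$ eigenvectors. Take $N=\lceil(16/\delta)^2\rceil$ independent samples $X_1,\dots,X_N$ from $\nu$, and put
$$e=\Big\|\frac1N\sum_iX_i\Big\|+\Big\|\frac1N\sum_iX_iX_i^{\mathsf T}-\Sigma\Big\|_F,\qquad\omega=(1-4e/\delta)_+,$$
where $\|\cdot\|_F$ is the Frobenius norm. Each of the two terms in $e$ has mean square at most $1/N$. Thus $\mathbf Ee\le\delta/8$ and $\mathbf E\omega\ge1/2$.

Where $\omega>0$, define
$$Y_i=\Pi X_i,\qquad\bar Y=\frac1N\sum_iY_i,\qquad\Gamma=\frac1N\sum_iY_iY_i^{\mathsf T}+(I-\Pi),\qquad a=\Gamma^{-1}\bar Y.$$
As $\lambda_m\ge\gamma_m>\delta$ and $e<\delta/4$, every eigenvalue of $\Gamma$ is at least $3\delta/4$. Hence $\|a\|\le1/3$, and $a$ lies in the range of $\Pi$. Use the usual regression weights:
$$t_i=1-\langle Y_i,a\rangle\in[2/3,4/3],\qquad Z=\frac{\sum_it_iX_i}{\sum_it_i}.$$
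Then $Z$ lies in the convex hull of the samples. Moreover $\Pi Z=0$, because $\frac1N\sum_it_iY_i=\bar Y-\Gamma a=0$. The $\omega$-weighted law $\nu_m$ of $Z$ is therefore a distribution on the $(d-m)$-dimensional space $\ker\Pi$. Computing $S(\nu_m)$ in that space, define
$$\widehat S(\nu)=\sum_{m\text{ active}}\chi_m\,S(\nu_m).$$

*Depth.* By (2) and the induction hypothesis, $S(\nu_m)$ has relative depth at least $C_0^{-(d-m)}/(2N)$ with respect to $\nu$. Here $N\le Cm^6$. Depth regions are convex, so $\widehat S(\nu)$ has relative depth at least
$$\min_{1\le m\le d}\ \big(Cm^6C_0^{d-m}\big)^{-1}.\tag{5}$$

*Stability.* Let $\nu'\in\mathcal N$ and $w=W(\nu,\nu')$. Then $\|\Sigma-\Sigma'\|_F\le2w$. Each $\gamma_m$ thus changes by at most $4w$, and
$$\sum_m|\chi_m-\chi_m'|\le Cd^2w.\tag{6}$$

Suppose $m$ is active for both distributions. In the operator norm, the Davis–Kahan theorem [6] gives
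$$\|\Pi-\Pi'\|\le2\|\Sigma-\Sigma'\|/\gamma_m\le4w/\delta.$$
Let the pairs $(X_i,X_i')$ be independent optimal couplings, and put
$$\Delta=\frac1N\sum_i\|X_i-X_i'\|+\|\Pi-\Pi'\|,\qquad\text{so that}\qquad\mathbf E\Delta\le5w/\delta.$$
Where $\omega$ and $\omega'$ are both positive, we have $\frac1N\sum_i\|Y_i-Y_i'\|\le\Delta$ and $\|\Gamma-\Gamma'\|\le3\Delta$. The identity
$$a-a'=\Gamma^{-1}\big(\bar Y-\bar Y'-(\Gamma-\Gamma')a'\big)$$
gives $\|a-a'\|\le C\Delta/\delta$. It follows that $\frac1N\sum_i|t_i-t_i'|\le C\Delta/\delta$, and then that $\|Z-Z'\|\le C\Delta/\delta$. Also $\mathbf E|e-e'|\le5w$, so $\mathbf E|\omega-\omega'|\le20w/\delta$. Lemma 2 yields
$$W(\nu_m,\nu_m')\le Cw/\delta^2\le Cm^6w.$$

Rotating through the principal angles gives an orthogonal map $U$ that takes $\ker\Pi'$ to $\ker\Pi$ and satisfies $\|U-I\|\le2\|\Pi-\Pi'\|$. Apply the induction hypothesis to $\nu_m$ and the image of $\nu_m'$ under $U$. All points concerned lie in the unit ball, so equivariance gives
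$$\|S(\nu_m)-S(\nu_m')\|\le C_0^{d-m}\big(W(\nu_m,\nu_m')+\|U-I\|\big)+\|U-I\|\le Cm^6C_0^{d-m}w.$$
Together with (6), this shows that $\widehat S$ has Lipschitz constant at most
$$Cd^2+\max_{1\le m\le d}Cm^6C_0^{d-m}.\tag{7}$$

The constants $C$ in (5), (7), and Lemma 3 are independent of $C_0$. Also, $\sup_{m\ge1}m^6C_0^{-m}$ tends to 0 as $C_0\to\infty$. For a sufficiently large absolute constant $C_0$, Lemma 3 therefore completes the induction. ∎

## 3 Stable Depth Regions

### 3.1 Selecting Points from a Convex Set

In this section, convex sets denoted $K$ are nonempty and compact. Write $d_H$ for the Hausdorff distance, $h_K(u)=\max_{x\in K}\langle u,x\rangle$ for the support function, and $w_K(u)=h_K(u)+h_K(-u)$ for the width.

The Steiner centre is Lipschitz in $K$, but it can lie very close to the boundary relative to the width. We need a point that does not. Related Lipschitz selectors were constructed by Shvartsman [16]. We give a direct construction in order to control the constants.

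**Lemma 4.** *There is a map $K\mapsto G(K)\in K$ that is $C^d$-Lipschitz with respect to $d_H$ and satisfies*
$$h_K(u)-\langle u,G(K)\rangle\ge2^{-d}w_K(u)\qquad\text{for all }u\in\mathbb R^d.\tag{8}$$

*Proof.* If $K$ is a point, take that point. Otherwise, let $w_j=w_K(e_j)$ and $w=\max_jw_j$. For each $j$ with $w_j>w/2$, let $K_j$ be the section of $K$ halfway between its two supporting hyperplanes normal to $e_j$. Define $G(K_j)$ by induction on the dimension, using the remaining coordinates. Let $G(K)$ be the weighted mean of these points, with weights proportional to $(w_j-w/2)_+$.

We claim that $\max_K\ell\le2^d\ell(G(K))$ for every affine function $\ell$ that is non-negative on $K$. Let $x$ maximize $\ell$ on $K$. Join $x$ to a point of $K$ whose $j$th coordinate is extreme on the opposite side of $K_j$. This segment meets $K_j$ no later than its midpoint, so $\max_{K_j}\ell\ge\ell(x)/2$. The claim follows by induction and averaging. Taking $\ell=h_K(u)-\langle u,\cdot\rangle$ proves (8).

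For stability, we measure distances in the maximum norm, at the cost of one final factor $\sqrt d$. Let $K,K'$ be at Hausdorff distance $\delta$, with $w\ge w'$. If $w\le4\delta$, then $G(K)$ and $G(K')$ are within $5\delta$. Otherwise, the weights change by at most $Cd\delta/w$ in total, and $K\cup K'$ has diameter at most $2w$. The change in weights thus contributes at most $Cd\delta$.

Suppose $j$ has positive weight for both sets, and let $x\in K_j$. Choose $x'\in K'$ within $\delta$ of $x$. It lies within $2\delta$ of the hyperplane of $K_j'$. On the opposite side of that hyperplane, some $y\in K'$ lies at distance more than $w'/4$ from it. As $\|x'-y\|_\infty\le w'$, the segment $x'y$ meets $K_j'$ within $8\delta$ of $x'$. By symmetry, the two sections are at Hausdorff distance at most $9\delta$. The Lipschitz constants therefore satisfy $L_0=0$ and $L_d\le9L_{d-1}+Cd$. ∎

The next lemma uses a standard device from the parametrization of set-valued maps [2, Chapter 9].

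**Lemma 5.** *There is a map $(K,x)\mapsto R(K,x)\in K$ such that $R(K,x)=x$ for $x\in K$, and*
$$\|R(K,x)-R(K',x')\|\le C^d\max\{d_H(K,K'),\|x-x'\|\}.$$

*Proof.* Let $r=\operatorname{dist}(x,K)$, let $J=\{y\in K:\|y-x\|\le2r\}$, and put $R(K,x)=G(J)$. If $\delta$ denotes the maximum in the statement, it suffices to show that $d_H(J,J')\le19\delta$.

Given $y\in J$, choose $y'\in K'$ within $\delta$ of $y$. Since $|r-r'|\le2\delta$, we have $\|y'-x'\|=2r'+s$ for some $s\le6\delta$. If $s\le0$, then $y'\in J'$. Otherwise, move $y'$ a fraction $s/(r'+s)$ of the way towards the point of $K'$ nearest to $x'$. The resulting point lies in $J'$, and the distance moved is at most $s(3r'+s)/(r'+s)\le18\delta$. ∎

### 3.2 Approximating the Tukey Regions

**Theorem 6.** *Let $d,n\ge1$, $0<\alpha\le C_0^{-d}$, and $A=(d+1)C_0^{2d}$. To every multiset $P$ of $n$ points in $\mathbb R^d$ one can assign a nonempty compact convex set $K(P)$ so that*
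$$D_{A\alpha}(P)\subseteq K(P)\subseteq D_\alpha(P)\qquad\text{and}\qquad d_H(K(P),K(Q))\le C^d\rho(P,Q).$$

*Proof.* Write $\alpha_0=C_0^{-d}$ and $N=\lfloor\alpha_0/\alpha\rfloor$. Let $X_1,X_2,\dots$ be independent uniform samples from $P$. For $x\in\mathbb R^d$, let $\mu_{P,x}$ be the law of $R(\operatorname{conv}\{X_1,\dots,X_N\},x)$. Define $K(P)$ to be the closed convex hull of
$$\{S(\mu_{P,x}):x\in\mathbb R^d\}.$$

Match $P$ optimally with $Q$, and sample matched pairs. Lemma 5 gives $W(\mu_{P,x},\mu_{Q,x})\le C^d\rho(P,Q)$ for every $x$. The bound on Hausdorff distance now follows from Theorem 1.

A closed half-space containing $S(\mu_{P,x})$ has $\mu_{P,x}$-measure at least $\alpha_0$. With probability at least $\alpha_0$, it therefore contains one of $X_1,\dots,X_N$. Hence it contains a fraction at least $\alpha_0/N\ge\alpha$ of $P$. This proves $K(P)\subseteq D_\alpha(P)$.

For the other inclusion, let $x\in D_{A\alpha}(P)$, and let $p$ be the probability that $x\notin\operatorname{conv}\{X_1,\dots,X_N\}$. We bound $p$ by the sampling argument of Gärtner and Welzl [12]. Consider the event that adding $X_{N+1}$ strictly decreases the distance from $x$ to the convex hull.

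By Carathéodory's theorem, at most $d+1$ of the $N+1$ samples can increase this distance when deleted individually. By symmetry, the event has probability at most $(d+1)/(N+1)$. On the other hand, suppose the nearest point $y$ in the hull of the first $N$ samples differs from $x$. Then the event occurs whenever $\langle X_{N+1}-x,y-x\rangle\le0$, which has conditional probability at least $A\alpha$. Therefore
$$p\le\frac{d+1}{A\alpha(N+1)}<\alpha_0.$$
So $\mu_{P,x}$ has mass greater than $1-\alpha_0$ at $x$, and no other point has relative depth $\alpha_0$ or more. Thus $x=S(\mu_{P,x})\in K(P)$. ∎

## 4 The Trade-off Between Depth and Stability

We first observe that equivariance can be imposed without loss.

**Lemma 7.** *If some estimator has instability at most $\kappa<\infty$ and depth at least $k\ge1$, then so does some estimator that is equivariant under similarity transformations.*

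*Proof.* The estimators satisfying the two bounds form a convex set, which is compact under pointwise convergence. Each similarity $\sigma$ acts on this set by the continuous affine map $\mathcal M\mapsto\sigma^{-1}\circ\mathcal M\circ\sigma$. By the Markov–Kakutani theorem, the translations have a nonempty compact convex set of common fixed points. Positive dilations about the origin commute and preserve that set, so they have a common fixed point in it. Average this estimator over the orthogonal group. ∎

### 4.1 A Deep Estimator with Instability $1+\epsilon$

Our estimator is a Winsorized mean followed by a small correction. We pull a few outlying points into an enlargement of $K(P)$, take the centre of mass, and move the result slightly towards $G(K(P))$. The large Lipschitz constants of Section 3 then affect only terms of small total weight.

**Theorem 8.** *There is an absolute constant $C$ such that, for all $d,n\ge1$ and $0<\epsilon\le1$, some similarity-equivariant estimator for $n$ points in $\mathbb R^d$ has instability at most $1+\epsilon$ and depth at least $\epsilon n/C^d$.*

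*Proof.* Let $0<\alpha\le1/((d+1)A)$, with $A$ as in Theorem 6. For $P=\{p_1,\dots,p_n\}$, put
$$K=K(P),\qquad g=G(K),\qquad E=g+d(K-K),\qquad z_i=R(E,p_i).$$
Let $\beta=2d^2A\alpha$ and $\eta=d2^d(\alpha+\beta)$. Define
$$\mathcal M(P)=\frac1{1+\eta}\Big(\frac1n\sum_{i=1}^nz_i+\eta g\Big).\tag{9}$$

*At most $\beta n$ points lie outside $E$.* The region $D_{A\alpha}(P)$ is the intersection of the convex hulls of the submultisets that omit fewer than $A\alpha n$ points. Any $d+1$ of these hulls share a point of $P$. If a closed half-space $H$ contains at least $dA\alpha n$ points, then any $d$ of the hulls share a point of $P$ in $H$. By Helly's theorem, such an $H$ meets $D_{A\alpha}(P)$, and hence $K$. Thus fewer than $dA\alpha n$ points lie strictly beyond any supporting hyperplane of $K$.

Let $V$ be the linear span of $K-K$, and let $k=\dim V$. Choose a basis $v_1,\dots,v_k\in K-K$ of $V$ spanning a parallelepiped of maximum volume. Its dual basis $u_1,\dots,u_k\in V$ satisfies $|\langle u_j,y\rangle|\le1$ for $y\in K-K$. Let $u_{k+1},\dots,u_d$ be a basis of $V^\perp$.

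All but at most $2d\cdot dA\alpha n=\beta n$ points $p\in P$ satisfy
$$-h_K(-u_j)\le\langle u_j,p\rangle\le h_K(u_j)\qquad\text{for }j=1,\dots,d.$$
For such a point, $p-g$ lies in $V$ and has coordinates in $[-1,1]$ with respect to $v_1,\dots,v_k$. Therefore $p\in E$.

*Depth.* Fix $u\ne0$. Let $q$ be the $\lceil\alpha n\rceil$th largest of the numbers $\langle u,p_i\rangle$, and put $s=q-\langle u,g\rangle$. Since $K\subseteq D_\alpha(P)$, we have $h_K(u)\le q$. By (8), $s\ge2^{-d}w_K(u)\ge0$.

For all but at most $(\alpha+\beta)n$ indices, $z_i=p_i$ and $\langle u,z_i-g\rangle\le s$. For every index, $z_i\in E$ gives $\langle u,z_i-g\rangle\le d\,w_K(u)\le d2^ds$. Consequently,
$$\frac1n\sum_i\langle u,z_i-g\rangle\le(1+\eta)s.$$
By (9), $\langle u,\mathcal M(P)\rangle\le q$. As $u$ was arbitrary, $\mathcal M(P)\in D_\alpha(P)$.

*Stability.* Suppose $\|p_i-p_i'\|\le\delta$ for all $i$. By Theorem 6 and Lemmas 4 and 5, each of $K$, $g$, $E$, and $z_i$ moves by at most $C^d\delta$. For all but at most $2\beta n$ indices, both $z_i=p_i$ and $z_i'=p_i'$, so $z_i$ moves by at most $\delta$. Hence
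$$\|\mathcal M(P)-\mathcal M(P')\|\le\big(1+(2\beta+\eta)C^d\big)\delta.$$
Both $\beta$ and $\eta$ are at most $2^{O(d)}\alpha$. Choose $\alpha=\epsilon/C^d$ with $C$ sufficiently large, and apply Lemma 7. ∎

### 4.2 Upper Bounds on Depth

Each unused dimension allows a small perturbation that halves the depth of a stable estimator.

**Lemma 9.** *Suppose $\mathcal M$ has finite instability and depth greater than an integer $t\ge0$. If $P$ lies in a $k$-dimensional subspace of $\mathbb R^d$, then $\mathcal M(P)$ has depth greater than $2^{d-k}t$.*

*Proof.* Let $P$ lie in a proper subspace $V$, and suppose $\mathcal M(P)$ has depth at most $2s$ for an integer $s$. We construct $P'$ in a subspace of dimension $\dim V+1$ such that $\mathcal M(P')$ has depth at most $s$. Applying this $d-k$ times proves the lemma.

Slightly enlarging a half-space that attains the depth, we find an affine function $\ell$ that is positive at $\mathcal M(P)$ and negative at all but at most $2s$ points of $P$. Split these exceptional points into two groups of size at most $s$. Choose a unit vector $v\perp V$. Form $P'$ by translating one group by $\delta v$ and the other by $-\delta v$.

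For small $\delta>0$, we still have $\ell(\mathcal M(P'))>0$. By symmetry, assume $\langle v,\mathcal M(P')\rangle\ge0$. For large $\lambda$, the function $\ell+\lambda\langle v,\cdot\rangle$ is positive at $\mathcal M(P')$ and negative at every point outside the first group. ∎

**Theorem 10.** *Let $d\ge2$ and $\epsilon\ge0$. Every estimator for $n$ points in $\mathbb R^d$ with instability at most $1+\epsilon$ has depth at most*
$$\min\big\{\lceil n/2^d\rceil,\ 1+32\epsilon n/2^d\big\}.$$

*Proof.* Let the depth be $t+1$. We may assume $t\ge1$ and, by Lemma 7, that $\mathcal M$ is equivariant. Lemma 9 with $k=0$ gives $2^dt<n$, which is the first bound.

Now restrict $\mathcal M$ to a coordinate plane. By Lemma 9, its depth there exceeds $s=2^{d-2}t$. Partition the $n$ points into $b=\lceil n/s\rceil\le2n/s$ groups of size at most $s$. Start with all points at the origin, and move the groups to $e_1$ one at a time. The estimator moves from $0$ to $e_1$, so moving some group $J$ increases its first coordinate by at least $1/b$.

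Take the configuration just before that move. Let $P(x,y)$ result from translating $J$ by $x\in\mathbb R^2$ and all other points by $y\in\mathbb R^2$. The points outside $J$ lie on the horizontal line through $y$. Since the depth exceeds $|J|$, the estimator lies on this line too. By equivariance,
$$\mathcal M(P(x,y))=y+\varphi(x-y)\,e_1\tag{10}$$
for some Lipschitz function $\varphi:\mathbb R^2\to\mathbb R$ with $\varphi(e_1)-\varphi(0)\ge1/b$. By Rademacher's theorem, $\varphi$ is differentiable almost everywhere. The essential supremum of $\|\nabla\varphi\|$ equals its Lipschitz constant, and so is at least $1/b$.

Consider a point where $\varphi$ has gradient $a\ne0$. The two unit vectors at angle $\pi/3$ to $e_1$ sum to $e_1$, so one of them, $v$, satisfies $\langle a,v\rangle\le\|a\|/2$. Move $x$ with velocity $a/\|a\|$ and $y$ with velocity $v$. Every data point moves at unit speed. By (10), the velocity of the estimator has component
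$$1+\tfrac12\big(\|a\|-\langle a,v\rangle\big)\ge1+\tfrac14\|a\|$$
in direction $v$. Therefore $\epsilon\ge1/(4b)\ge s/(8n)=2^dt/(32n)$. ∎

Theorems 8 and 10 establish (1). Taking $\epsilon=0$ in Theorem 10 also shows that, for $d\ge2$, an estimator exactly as stable as the centre of mass cannot guarantee depth 2.

### 4.3 The Largest Depth of a Stable Estimator

We now show that the first bound in Theorem 10 is attained. For $0\le t<n$, let $q_t^P(u)$ be the $(t+1)$st largest of the numbers $\langle u,p\rangle$, $p\in P$. A point $x$ has depth greater than $t$ exactly when $\langle u,x\rangle\le q_t^P(u)$ for all $u$. The value $q_t^P(u)$ is $\|u\|$-Lipschitz in $P$. If $2t<n$, then
$$q_{2t}^P(u+u')\le q_t^P(u)+q_t^P(u'),\tag{11}$$
since at most $t$ points exceed each of the two thresholds on the right.

**Lemma 11.** *For all $d$ and $h$ there is a constant $\kappa(d,h)$ with the following property. If $2^dt<n$ and $U\subseteq\mathbb R^d$ has at most $h$ elements, then some estimator with instability at most $\kappa(d,h)$ satisfies $\langle u,\mathcal M(P)\rangle\le q_t^P(u)$ for all $P$ and all $u\in U$.*

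*Proof.* We use Fourier–Motzkin elimination and induction on $d$. The case $d=0$ is trivial. The zero vector imposes no constraint, so assume that $U$ is nonempty and $0\notin U$.

A union bound over a random direction gives a unit vector $v$ with $|\langle u,v\rangle|\ge c\|u\|$ for all $u\in U$, where $c>0$ depends only on $d$ and $h$. Let $U^+=\{u/\langle u,v\rangle:u\in U\}$. Its elements have norm at most $1/c$, and it suffices to satisfy the constraints for $U^+\cup(-U^+)$.

Apply the induction hypothesis to the projection of $P$ onto $v^\perp$, with parameter $2t$ and the set $U^+-U^+$. By (11), the resulting point $y\in v^\perp$ satisfies
$$\langle u-u',y\rangle\le q_t^P(u)+q_t^P(-u')\qquad\text{for all }u,u'\in U^+.$$
Put $\mathcal M(P)=y+\tau v$, where $\tau=\min_{u\in U^+}\big(q_t^P(u)-\langle u,y\rangle\big)$. The constraints for $U^+$ hold by the choice of $\tau$. Those for $-U^+$ follow from the displayed inequality, applied with the minimizing $u$. The Lipschitz constants of $y$ and $\tau$ depend only on $d$ and $h$. ∎

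**Theorem 12.** *For every $d\ge2$ there is a constant $\kappa_d$ such that, for every $n$, some similarity-equivariant estimator has instability at most $\kappa_d$ and depth $\lceil n/2^d\rceil$. No estimator with finite instability has greater depth.*

*Proof.* The second assertion follows from Theorem 10. For the first, we use the following theorem of Fefferman and Shvartsman [11, Theorem 1.1]. Let $F$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space, and let $\kappa>0$. If the restriction of $F$ to every set of at most $2^d$ points has a $\kappa$-Lipschitz selection, then $F$ has a $\gamma\kappa$-Lipschitz selection, where $\gamma$ depends only on $d$.

Put $t=\lceil n/2^d\rceil-1$, and let $F(P)$ be the set of points of depth greater than $t$. Let $\kappa=\kappa(d,\,2^dd+2d+1)$, and consider multisets $P_1,\dots,P_N$ with $N\le2^d$. For $u\in\mathbb R^d$, let $\mathcal C_u$ consist of the tuples $(x_1,\dots,x_N)\in\mathbb R^{Nd}$ such that
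$$\|x_i-x_j\|\le\kappa\rho(P_i,P_j)\qquad\text{and}\qquad\langle v,x_i\rangle\le q_t^{P_i}(v)$$
for all $i,j$ and all $v\in\{u,\pm e_1,\dots,\pm e_d\}$.

These sets are compact and convex. By Lemma 11, any $Nd+1$ of them intersect, so by Helly's theorem they all do. A common point is a $\kappa$-Lipschitz selection of $F$ on $P_1,\dots,P_N$. In particular, each $F(P)$ is nonempty. The theorem of Fefferman and Shvartsman and Lemma 7 complete the proof. ∎

## 5 Discussion and Directions for Additional Research

In every fixed dimension, depth proportional to $n$ is compatible with instability arbitrarily close to 1. Table 1 compares our estimators with those discussed in Section 1.

Table 1: Worst-case guarantees for fixed $d\ge2$, $0<\epsilon\le1$, and large odd $n$

| Estimator | Instability | Depth |
|---|---|---|
| centre of mass | $1$ | $1$ |
| projection median | at most $(d/\pi)B(d/2,1/2)$ [3] | $1$ |
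| any choice of centre point | $\infty$ (Theorem 10) | $\lceil n/(d+1)\rceil$ |
| Theorem 8 | at most $1+\epsilon$ | at least $\epsilon n/C^d$ |
| Theorem 12 | at most $\kappa_d$ | $\lceil n/2^d\rceil$ |

Our results concern depth and stability only. The constant $C$ in (1) is large, and we give no efficient algorithm for evaluating (9). Since Theorem 1 is built from weighted means of independent samples, it is natural to seek a Monte Carlo algorithm like those of [9]. We have also not matched the projection median's breakdown point or its guarantee on the sum of distances, and it would be interesting to obtain these together with linear depth.

Two quantitative questions remain. Can the base $C$ in (1) be reduced to 2? What is the least instability at which the maximum depth $\lceil n/2^d\rceil$ can be achieved, even in the plane?
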